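# Distribution-free bounds for Hotelling's $T_n^2$ statistic with Ledoit–Wolf shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large Hotelling's statistic can be for a symmetric sample in $\mathbb R^q$ when the sample covariance is replaced by the Ledoit–Wolf estimator. We prove that it exceeds $q$ by $O(\sqrt q)$ at most, with exponential tails, for every sample size and without any moment or spectral assumption. Up to a factor 5, the worst tail is that of $q+\sqrt q\,(\chi_1^2-1)$. The Ledoit–Wolf intensity is critical for this property, which is lost if the intensity is multiplied by any constant larger than one. We locate the point where the $\chi_1^2$ description stops, and we find the worst-case critical value, with its exact constant, at all vanishing levels. For i.i.d. samples, we give a condition of optimal order under which the usual $\chi^2_q$ critical values are asymptotically valid.

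*Keywords:* Exponential bounds, high dimension, Hotelling statistics, linear shrinkage, Rademacher chaos, self-normalization

## 1. Introduction

When the number $q$ of variables is comparable to the number $n$ of observations, or larger, the sample covariance matrix cannot be safely inverted. A common remedy is the linear shrinkage estimator of Ledoit and Wolf (2004) [11], which has no tuning parameter. Issouani, Bertail and Gautherat (2024) [9] proposed to insert it in Hotelling's statistic and to look for finite sample bounds. In their analysis, estimating the shrinkage coefficients is a source of error, which costs a polynomial remainder term and eight moments.

Yet it is the estimation of the covariance that gives the classical statistic exponential tails under symmetry alone. One may therefore ask whether the Ledoit–Wolf formula, designed for a quite different purpose, is itself a self-normalization. Does the resulting statistic have useful critical values that depend only on $q$? This paper shows that it does and computes them.

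Let $Z_1,\dots,Z_n$ be random vectors in $\mathbb R^q$, $q\ge2$. Put $\bar Z_n=n^{-1}\sum_i Z_i$ and $S_n^2=n^{-1}\sum_i Z_iZ_i'$. As in [9, 11], this matrix is not centered. We write $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and usual Frobenius norms. Define
$$\hat\sigma_n^2=\frac{\operatorname{Tr}S_n^2}{q},\qquad \hat\delta_n^2=\frac{\|S_n^2-\hat\sigma_n^2I_q\|_F^2}{q},\qquad \bar\beta_n^2=\frac1{qn^2}\sum_{i=1}^n\|Z_iZ_i'-S_n^2\|_F^2 .$$
The Ledoit–Wolf intensity is $w=\min(1,\bar\beta_n^2/\hat\delta_n^2)$, with $w=1$ if $\hat\delta_n^2=0$. With $v=1-w$, our statistic is
$$\hat T_n^2=n\,\bar Z_n'\left(w\hat\sigma_n^2I_q+vS_n^2\right)^{-1}\bar Z_n .$$
The Moore–Penrose inverse is used in the degenerate cases. In the notation of [9], this is $T_n^2(\hat\rho_1^*,\hat\rho_2^*)$.

Our only standing assumption is the orthant symmetry of Eaton and Efron (1970) [6]:

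**(S)** The law of $(\pm Z_1,\dots,\pm Z_n)$ is the same for all choices of signs.

It holds for independent symmetric vectors, identically distributed or not. An example is given by the differences within independent exchangeable pairs. Define the worst-case tail and critical value by
$$p_q(z)=\sup\,\mathbb P(\hat T_n^2>z),\qquad z_q(\alpha)=\inf\{z:\ p_q(z)\le\alpha\},$$
where the supremum is over all $n$ and all laws satisfying (S). For real $k>0$, $\chi^2_k$ denotes a chi-square variable and $\bar F_k$ its survival function.

Section 2 recalls earlier bounds and gives our results on $p_q$ and $z_q$. Section 3 treats i.i.d. samples. The proofs are in the appendix.

## 2. Exponential bounds under symmetry alone

### 2.1. Known results

For the unregularized statistic $T_n^2$, Pinelis (1994) [14] proved under (S) that
$$\mathbb P(T_n^2\ge t)\le \frac{2e^3}{9}\,\bar F_q(t).$$
Bertail et al. (2008) [1] obtained bounds without symmetry for $q<n$. These inequalities do not transfer to $\hat T_n^2$, because shrinkage lowers the large eigenvalues of $S_n^2$. One only has $\hat T_n^2\le T_n^2/v$, and $v$ may vanish.

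Theorems 1, 3 and 4 of [9] concern the penalized statistic $n\bar Z_n'(S_n^2+\rho I_q)^{-1}\bar Z_n$ at thresholds above $n$. That statistic never exceeds $n$, so they give no information on $p_q$. The closest earlier result is Theorem 2 of [9]. It gives a random threshold $\Theta_1+2\Theta_2\sqrt t+2\Theta_\infty t$, built from the sample eigenvalues, which is exceeded with probability at most $3824\,e^{-t}$. Its proof also applies to the estimated coefficients. However, $\Theta_2$ and $\Theta_\infty$ can then be of order $q$, so no bound at the scale $\sqrt q$ follows.

The other results we know are asymptotic and rely on a model. Chen et al. (2011) [3], Li et al. (2020) [12] and Feng et al. (2026) [7] study ridge versions of the statistic with $q$ proportional to $n$, for Gaussian, linear or elliptical data. Nonlinear shrinkage is considered in [15, 16]. Li, Pan and Zhou (2026) [13] characterize the validity of the $F$ approximation of the unregularized statistic for i.i.d. symmetric entries and $\limsup q/n<1$. Like [6, 7, 13, 14], we begin by conditioning on the observations up to their signs.

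### 2.2. A bound valid for every sample size

**Theorem 1.** *Let $q\ge2$.*

*(i) For any $y>0$ such that $y^3+4y\le8\sqrt q$,*
$$\bar F_1(1+y)\ \le\ p_q\left(q+y\sqrt q\right)\ \le\ 5\,\bar F_1(1+y).\tag{1}$$
*The lower bound holds for all $y>0$.*

*(ii) For any $t>0$,*
$$p_q\Big(q+2\sqrt q\,(\sqrt t+t)+\min\big\{14t^2+5t^3,\ 3q^{2/3}t\big\}\Big)\le e^{-t}.$$

**Remark:** The mechanism is as follows. Given the observations up to sign, $\hat T_n^2$ has mean $q-D$ for some $D\in[0,q]$. We show that the Ledoit–Wolf formula forces its conditional variance to be at most $2(q+D+D^{3/2})$, for every data set. Any variance in excess of the chi-square value $2q$ is thus paid for by a smaller mean.

The next proposition shows how little room there is in Theorem 1. Here and below, $\varepsilon$ is a vector of independent Rademacher variables.

**Proposition 1.** *(i) Let $A$ be a symmetric $m\times m$ matrix with zero diagonal and $\|A\|_F<1$. If $q\ge m^2$, there is a sample satisfying (S) for which $(\hat T_n^2-q)/\sqrt q$ has exactly the law of $\varepsilon'A\varepsilon$.*

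*(ii) Let $0<\eta<1$ and replace $w$ by $\min(1,(1+\eta)w)$. For any $q\ge 2$ and $0<c<\sqrt\eta$, there is a sample satisfying (S) for which the modified statistic equals $(1+c)q$ with probability $1/2$.*

**Remarks:** Take equal off-diagonal entries in (i). The case $m=2$ shows that the constant 5 in (1) cannot be replaced by 4.15. The case $m=5$, combined with (1), gives
$$q+4.47\sqrt q\ \le\ z_q(0.05)\ \le\ q+5.64\sqrt q\qquad\text{for all } q\ge640.$$

All our upper bounds remain true for any smaller intensity that is invariant under sign changes. By (ii), the scale $\sqrt q$ is lost as soon as $w$ is inflated by a factor $1+\eta$ with $q\eta\to\infty$.

### 2.3. The far tail

The term $t^3$ in Theorem 1 is not an artifact. One large observation can make $w$ close to 1, and the estimator then misses a large eigenvalue carried by the other observations. This effect begins at a precise point. Put
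$$c_*=\min_{r>1}\frac{\sqrt2\,r^{3/2}(3r^2-1)}{(r-1)^2(2r+1)}=6.56\ldots$$

**Theorem 2.** *(i) If $0<c<c_*$, then for $q$ large enough (1) holds for all $0<y\le cq^{1/4}$.*

*(ii) If $c>c_*$ and $y=cq^{1/4}$, there is $\eta>0$ such that $p_q(q+y\sqrt q)\ge e^{\eta q^{1/4}}\bar F_1(1+y)$ for $q$ large enough.*

To describe the whole tail, define for $D\ge0$ and $x>0$
$$\Lambda_q(D)=\max_{u\ge0}\left(\frac1{\sqrt{q+uD^2}}+u\right)^{-1},\qquad \Psi_q(x)=\max_{0\le D\le q}\big(x\Lambda_q(D)-D\big).$$

**Theorem 3.** *Let $q\to\infty$ and $\alpha\to0$, at arbitrary rates, and put $x=2\log(1/\alpha)$. Then $z_q(\alpha)-q\sim\Psi_q(x)$. In particular, with $\kappa=2^{2/3}/3$,*
$$z_q(\alpha)-q\ \sim\ \begin{cases}\sqrt q\,x&\text{if } x\le c_*q^{1/4},\\[2pt] \frac{16}{729}\,x^3&\text{if } x/q^{1/4}\to\infty\text{ and } x\le\frac3{2\kappa}q^{1/3},\\[2pt] \kappa q^{2/3}x-q&\text{if } x\ge\frac3{2\kappa}q^{1/3}.\end{cases}$$

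The lower bounds of this section come from independent observations that are not identically distributed, with $n$ large.

## 3. Chi-square calibration for i.i.d. samples

Now let $Z_1,\dots,Z_n$ be i.i.d. copies of a symmetric vector $Z$ with $0<\mathbb E\|Z\|_2^4<\infty$. The law of $Z$ and the dimension $q=q(n)\to\infty$ depend on $n$. Put
$$\gamma_n=\frac{\sqrt q}{n}\,\frac{\mathbb E\|Z\|_2^4}{(\mathbb E\|Z\|_2^2)^2},$$
and let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *(i) If $\gamma_n\to0$, then for any $z>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(\hat T_n^2>q+z\sqrt{2q}\big)\le1-\Phi(z).\tag{2}$$
*Equality holds when $q=n$ and $Z$ is uniform on $\{-1,1\}^q$.*

*(ii) For any $\gamma>0$, there are laws with $q=n$ and $\gamma_n\to\gamma$ for which (2) fails for all large $z$.*

*(iii) There are laws with $q=n$ for which $(\hat T_n^2-q)/\sqrt q$ converges in distribution to $\chi_1^2-1$.*

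**Remarks:** By (i), the $\chi_q^2$ critical value is asymptotically valid at every level below $1/2$. Nothing is assumed on the covariance matrix or on the dependence between coordinates. If the moment ratio in $\gamma_n$ is bounded, the condition is $q=o(n^2)$. For comparison, assumptions $(A_1)$–$(A_3)$ of [9] imply $\gamma_n=O(n^{-1/2})$.

A threshold depending only on $q$ is very conservative for samples with $D\gg\sqrt q$. For these, one may apply Lemma 1 below with the observed norms, or use a sign-flip test. We make no claim about non-symmetric samples.

## 4. Appendix

### 4.1. Notation and reduction to a Rademacher chaos

If $\hat\sigma_n^2=0$, then $\hat T_n^2=0$, so we ignore this case. Let $K$ be the $n\times n$ matrix with entries $K_{ij}=Z_i'Z_j/(n\hat\sigma_n^2)$. Let $x_1,\dots,x_q$ be the eigenvalues of $S_n^2/\hat\sigma_n^2$. They sum to $q$, and the nonzero ones are the nonzero eigenvalues of $K$.

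For a square matrix $M$, write $M^\circ$ for $M$ with its diagonal set to zero. Put
$$V=\sum_{j=1}^q(x_j-1)^2=\operatorname{Tr}K^2-q,\qquad W=\|K^\circ\|_F^2 .$$
Expanding the squares gives $q\hat\delta_n^2/\hat\sigma_n^4=V$ and $q\bar\beta_n^2/\hat\sigma_n^4=\sum_iK_{ii}^2-n^{-1}\operatorname{Tr}K^2$. Therefore
$$vV=\left(W-q+n^{-1}\operatorname{Tr}K^2\right)_+,\qquad\text{and in particular}\qquad W\le q+vV.\tag{3}$$
The upper bounds use only this inequality and the invariance of $w$ under sign changes.

Let $f(x)=x/(w+vx)$, with $f(0)=0$, and $B=f(K)$. The singular value decomposition of the data matrix gives $\hat T_n^2=\mathbf 1'B\mathbf 1$. Set
$$D=q-\operatorname{Tr}B,\qquad s=\|B^\circ\|_F,\qquad b=\|B^\circ\|.$$
Multiplying each $Z_i$ by $\varepsilon_i$ leaves $w$ unchanged and conjugates $K$ by $\operatorname{diag}(\varepsilon)$. Under (S), with $\varepsilon$ independent of the sample, we thus have
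$$\hat T_n^2\overset{d}{=}q-D+\varepsilon'B^\circ\varepsilon.\tag{4}$$

### 4.2. Tail bounds for the chaos

The first lemma combines standard tools: the moment comparison of Eaton (1974) [5] and Pinelis [14], interpolation between infinitely divisible laws [8], and the calculation of Laurent and Massart (2000) [10].

**Lemma 1.** *Let $A$ be symmetric with zero diagonal, and let $s,b>0$ satisfy $\|A\|_F\le s$ and $\|A\|\le b$. Put $k=s^2/b^2$ and $X=\varepsilon'A\varepsilon$. For $a\in\mathbb R$ and $t,y>0$:*

*(a) $\mathbb E(X-a)_+^3\le\mathbb E\big(b(\chi_k^2-k)-a\big)_+^3$;*

*(b) $\mathbb P(X>2s\sqrt t+2bt)\le e^{-t}$;*

*(c) $\mathbb P(X>ys)\le5\bar F_1(1+y)$.*

**Proof of Lemma 1.** (a) Let $\phi(x)=(x-a)_+^3$. For real $c,d$, the function $\psi(z)=\phi(c+dz)+\phi(c-dz)$ has an even convex second derivative. Hence $\psi'(z)/z$ is nondecreasing on $(0,\infty)$, and $r\mapsto\psi(\sqrt r)$ is convex. Jensen's inequality gives $\psi(1)\le\mathbb E\psi(g)$ for a standard normal $g$.

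Since $X$ is affine in each $\varepsilon_i$, we may replace the signs by independent normal variables one at a time. This yields $\mathbb E\phi(X)\le\mathbb E\phi(Y_0)$, where $Y_0=\sum_j\mu_j(g_j^2-1)$ and the $\mu_j$ are the eigenvalues of $A$.

Let $Y_1=b(\chi_k^2-k)$. View $Y_0$ and $Y_1$ as the values at time 1 of independent centered Lévy processes, with generators $\mathcal L_0$ and $\mathcal L_1$. The Lévy measure of $\chi_1^2$ is $e^{-z/2}dz/(2z)$ on $(0,\infty)$. By Taylor's formula,
$$\mathcal L_0\phi(x)=\sum_j\mu_j^2h(x,\mu_j),\qquad \mathcal L_1\phi(x)=s^2h(x,b),$$
where
$$h(x,\mu)=\frac12\int_0^\infty\!\!\int_0^1(1-r)\,\phi''(x+r\mu z)\,ze^{-z/2}\,dr\,dz .$$
The function $h$ is nonnegative and nondecreasing in $\mu$, so $\mathcal L_0\phi\le\mathcal L_1\phi$. All moments being finite,
$$\frac d{d\tau}\mathbb E\phi\big(Y_0(1-\tau)+Y_1(\tau)\big)=\mathbb E\,(\mathcal L_1-\mathcal L_0)\phi\big(Y_0(1-\tau)+Y_1(\tau)\big)\ge0.$$
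This proves (a).

(b) For $\theta>0$, $e^{\theta x}$ is a positive mixture of the functions $(x-a)_+^3$. So (a) gives $\log\mathbb Ee^{\theta X}\le s^2\theta^2/(1-2b\theta)$ for $2b\theta<1$. Apply Markov's inequality with $\theta=\sqrt t/(s+2b\sqrt t)$.

(c) We may take $s=b=1$. Put $x=1+y$. If $x\ge6$, let $a=x-6$. By (a),
$$\mathbb P(X>y)\le\frac{\mathbb E(\chi_1^2-a)_+^3}{216}=\frac{96}{216}\,\frac{e^{-a/2}}{\sqrt{2\pi}}\,\mathbb E(a+\chi_8^2)^{-1/2}.$$
The variable $(a+\chi_8^2)/(a+8)$ is a convex combination of $1$ and $\chi_8^2/8$. The last expectation is therefore at most
$$(a+8)^{-1/2}\,\mathbb E(\chi_8^2/8)^{-1/2}=(a+8)^{-1/2}\,\frac{5\sqrt\pi}8 .$$
On the other hand, by Jensen's inequality,
$$\bar F_1(x)=\frac{2e^{-x/2}}{\sqrt{2\pi}}\,\mathbb E(x+\chi_2^2)^{-1/2}\ge\frac{2e^{-x/2}}{\sqrt{2\pi(a+8)}}.$$
Hence $\mathbb P(X>y)/\bar F_1(x)\le\frac{2e^3}9\cdot\frac{5\sqrt\pi}8<5$.

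For $x<6$, we use that the values of $\bar F_1$ at $1.6,\ 1.8,\ 2,\ 5,\ 6$ exceed $0.205,\ 0.179,\ 0.157,\ 0.0253,\ 0.0143$ respectively. The claim is trivial for $x\le1.6$. Cantelli's bound $2/(2+y^2)$ and monotonicity settle the intervals $[1.6,1.8]$ and $[1.8,2]$.

On $[2,5]$ we use the bound $\mathbb E(X+1)^2/x^2\le3/x^2$, and on $[5,6]$ the bound $\mathbb E(X+1)_+^3/x^3\le15/x^3$. Each is below $5\bar F_1$ at the endpoints of its interval. This suffices: $\log\chi_1^2$ has a log-concave density, so $x^j\bar F_1(x)$ is unimodal. □

### 4.3. What the Ledoit–Wolf formula forces

The next lemma is deterministic and is the main step.

**Lemma 2.** *For every data set, $0\le D\le q$, $vb\le1$, and*
$$s^2\le q+D+D^{3/2},\tag{5}$$
$$s\le\sqrt q+D^{3/4},\qquad b\le\sqrt q+D^{2/3}.\tag{6}$$
*If $w>0$ and $u=v/w$, then also*
$$W\le q+\frac{2D+uD^2}{w},\qquad b\le f(\sqrt W),\qquad b\le f(2\|K^\circ\|).\tag{7}$$

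**Proof of Lemma 2.** If $w=0$, then $B$ is a projection of rank at most $q$, so $s^2\le q$ and $b\le1$. Assume $w>0$ and put $U=vwV$.

*The mean.* We have the identity
$$v+wx-f(x)=\frac{vw(x-1)^2}{w+vx}.\tag{8}$$
Summing over the $x_j$ gives $D=vw\sum_j(x_j-1)^2/(w+vx_j)\ge0$, and $D\le q$ is clear. Since $w+vx_j\le1+v\sqrt V=1+\sqrt{uU}$, we get
$$U\le D+D\sqrt{uU},\qquad\text{hence}\qquad U\le2D+uD^2.\tag{9}$$
With (3), this gives the first inequality in (7).

*The Frobenius norm.* Let $\nu_i$ be the spectral measure of $K$ at the $i$-th basis vector. For any function $g$,
$$\|g(K)^\circ\|_F^2=\sum_i\operatorname{Var}_{\nu_i}(g).$$
The function $g(x)=\min(f(x),\sqrt w\,x)$ is concave and nondecreasing, with slope $\sqrt w$ at $0$. It is thus $\sqrt w$-Lipschitz, and $\|g(K)^\circ\|_F^2\le wW$.

By (8) and convexity, $f(x)^2\le(v+wx)^2\le v+wx^2$, so that $f^2-g^2\le v$. Moreover $0\le g(K)_{ii}\le B_{ii}$. Using (3), we obtain
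$$s^2\le\sum_{j=1}^q(f^2-g^2)(x_j)+\|g(K)^\circ\|_F^2\le vq+wW\le q+U.\tag{10}$$

If $v>0$, there is a second bound. As $f(x)-1=w(x-1)/(w+vx)$ and $w\le w+vx$,
$$s^2\le\sum_jf(x_j)^2=q-2D+\sum_j(f(x_j)-1)^2\le q-2D+\frac Dv\le q+\frac Du.\tag{11}$$

Put $r=uU$. If $r\le D$, then (9) and (10) give (5). If $r>D$, then $v>0$, and (9) gives
$$\frac1u=\frac Ur\le \frac Dr+\frac D{\sqrt r}\le1+\sqrt D.$$
Now (5) follows from (11). Since $D\le q$, it implies the first part of (6).

*The operator norm.* The function $f$ is operator monotone and subadditive. For positive semidefinite $K_1,K_2$, it follows that $\|f(K_1)-f(K_2)\|\le f(\|K_1-K_2\|)$; see [2, Theorem X.1.1].

Let $E=\operatorname{diag}(\varepsilon)$ and $\Delta=K-EKE$. Then $B^\circ=\mathbb E_\varepsilon[f(K)-f(EKE)]$. By concavity of $f$,
$$b\le f(\mathbb E_\varepsilon\|\Delta\|).$$
Clearly $\|\Delta\|\le2\|K^\circ\|$. Since $E\Delta E=-\Delta$, the spectrum of $\Delta$ is symmetric about zero, and so
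$$\mathbb E_\varepsilon\|\Delta\|^2\le\tfrac12\,\mathbb E_\varepsilon\|\Delta\|_F^2=W.$$
This completes (7). It also gives $vb\le1$, because $vf\le1$.

Finally, suppose that $b>\sqrt q+D^{2/3}$. The inequality $vb\le1$ reads $u(b-1)\le1$, so $uD^{2/3}\le1$. By (9) and (10),
$$b^2\le s^2\le q+2D+D^{4/3}\le(\sqrt q+D^{2/3})^2,$$
a contradiction. □

We now record some properties of $\Lambda_q$. Substituting $\xi^2=q+uD^2$ in its definition leads to a convex minimization, whose solution is
$$\Lambda_q(D)=\frac{2\xi^3}{3\xi^2-q},\qquad \xi=\xi_q(D)=\max\big\{\sqrt q,\ (D^2/2)^{1/3}\big\}.\tag{12}$$
Let $h_u(\xi)=\xi/(1+u\xi)$. This function is increasing, concave and 1-Lipschitz, and $\max_uh_u(D\sqrt u)=\kappa D^{2/3}$. Hence
$$\max(\sqrt q,\kappa D^{2/3})\le\Lambda_q(D)\le\sqrt q+\kappa D^{2/3},\qquad \sqrt D\le2q^{-1/8}\Lambda_q(D).\tag{13}$$
Writing $\xi=r\sqrt q$ in (12) shows that
$$c_*q^{1/4}\big(\Lambda_q(D)-\sqrt q\big)\le D\qquad\text{for all }D\ge0.\tag{14}$$
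Equality holds at a point $D=d_*q^{3/4}$ where $\Lambda_q(D)=\lambda_*\sqrt q$. Here $\lambda_*>1$ and $d_*=c_*(\lambda_*-1)$ are absolute constants.

**Lemma 3.** *Uniformly over data sets, $b\le(1+o(1))\Lambda_q(D)$ as $q\to\infty$. Moreover, if $q$ is large enough and $D\le q^{3/4}$, then $b\le\sqrt q+2D/\sqrt q$.*

**Proof of Lemma 3.** We may assume $b>\sqrt q$, so that $v<q^{-1/2}$. By (7),
$$\sqrt W\le w^{-1/2}\big(\sqrt{q+uD^2}+\sqrt{2D}\big).$$
Since $f=h_u/w$, we get $b\le w^{-3/2}\big(\Lambda_q(D)+\sqrt{2D}\big)$. The first claim follows from (13).

Next, $f(\xi)\le\max(1,\xi)$ implies $W>q$. Therefore $b\le\sqrt W/(1+v(\sqrt q-1))$. If $D\le q^{3/4}$ and $q$ is large, (7) gives
$$\sqrt W\le\sqrt q+\frac{D}{w\sqrt q}+\frac{vq}{2w^2}\le\sqrt q\,\big(1+v(\sqrt q-1)\big)+\frac{2D}{\sqrt q}.$$
The second claim follows. □

### 4.4. Extremal samples

The samples in this subsection and the next consist of fixed vectors multiplied by independent signs. We write $e_1,\dots,e_q$ for the canonical basis.

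**Lemma 4.** *Let $q\ge3$ and $d\ge0$, and suppose that $\xi=\xi_q(d)$ satisfies $1+d+\xi\le q$. Then, for any $x>0$,*
$$p_q\big(q-d+x\Lambda_q(d)\big)\ge\bar F_1(x+3).$$

**Proof of Lemma 4.** Put $\theta=(q-1-d-\xi)/(q-2)\in[0,1]$. Take the vector $\sqrt{1+d}\,e_1$, then $N$ copies of $\sqrt{\xi/N}\,e_2$, and the vectors $\sqrt\theta\,e_j$ for $3\le j\le q$.

The $x_j$ are $1+d,\xi,\theta,\dots,\theta$. Thus $V$ is positive, is at least $d^2$, and does not depend on $N$. As $N\to\infty$, we have $W\to\xi^2$, and (3) gives $v\to(\xi^2-q)/V$. This limit is at most the maximizer $u$ in the definition of $\Lambda_q(d)$. Since $f(\xi)\ge(1/\xi+v)^{-1}$, it follows that $\lim f(\xi)\ge\Lambda_q(d)$.

Also $f(\theta)\ge\theta$. Therefore
$$\hat T_n^2\ge q-1-d-\xi+f(\xi)\,\frac{(\varepsilon_1+\dots+\varepsilon_N)^2}{N}.$$
By (12), $1+\xi\le3\Lambda_q(d)$. The central limit theorem concludes the proof. □

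### 4.5. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** If $y^3+4y\le8\sqrt q$, then
$$\Big(\sqrt q+\frac Dy\Big)^2-\big(q+D+D^{3/2}\big)=D\left[\frac{2\sqrt q}y-1-\frac{y^2}4+\Big(\frac{\sqrt D}y-\frac y2\Big)^2\right]\ge0 .$$
By (5), $ys\le y\sqrt q+D$. The upper bound in (1) now follows from (4) and Lemma 1(c), applied conditionally on the sample.

For the lower bound, take $N$ copies of $(\sqrt q/N)^{1/2}e_1$ and the vectors $\sqrt\theta\,e_j$, $2\le j\le q$, with $\theta=(q-\sqrt q)/(q-1)$. As $N\to\infty$, $V>0$ is fixed and $W\to q$. So $v\to0$ by (3), and $\hat T_n^2$ converges in distribution to $q+\sqrt q(\chi_1^2-1)$.

For (ii), Lemma 1(b) and (6) show that, with probability at least $1-e^{-t}$, the right side of (4) is at most
$$q+2\sqrt q(\sqrt t+t)+R,\qquad R=2D^{3/4}\sqrt t+2D^{2/3}t-D.$$
Maximizing over $D$ gives $2D^{3/4}\sqrt t-D/2\le\frac{27}2t^2$ and $2D^{2/3}t-D/2\le\frac{128}{27}t^3$. Hence $R\le14t^2+5t^3$. Also $2D^{3/4}\sqrt t\le D+t\sqrt D$ and $D\le q$, so $R\le3q^{2/3}t$. □

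**Proof of Proposition 1.** (i) The matrix $(q/m)I_m+\sqrt qA$ is positive semidefinite and has trace $q$. Take $m$ vectors of $\mathbb R^q$ with this Gram matrix, and add $n-m$ zero vectors. Then $W=q\|A\|_F^2<q$. By (3), $v=0$ for large $n$, and $\hat T_n^2=q+\sqrt q\,\varepsilon'A\varepsilon$.

(ii) Take two unit vectors with scalar product $c$, and $n-2$ zero vectors. Then $\sum_iK_{ii}^2=q^2/2$ and $V\le\operatorname{Tr}K^2=q^2(1+c^2)/2$. Hence $w\ge(1+c^2)^{-1}-1/n$. For large $n$ the inflated intensity equals 1, and the statistic is $q(1+c\,\varepsilon_1\varepsilon_2)$. □

### 4.6. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (i) By Theorem 1, we may assume $q^{1/6}\le y\le cq^{1/4}$. We bound the conditional probability $\pi$ that $\varepsilon'B^\circ\varepsilon>y\sqrt q+D$. All estimates are uniform in $y$ and in the sample.

*Case $D\le q^{13/20}$.* Put $\bar b=\sqrt q+2D/\sqrt q$ and $k=1+2q^{-1/40}$. For large $q$, Lemmas 2 and 3 give $b\le\bar b$ and $s^2\le k\bar b^2$. We also have $y\bar b\le y\sqrt q+D$ and $k\le2$.

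Let $g_k$ be the density of $\chi_k^2$. Since $k\le2$, we have $g_k(a+z)\le g_k(a)e^{-z/2}$ for $a,z>0$. Lemma 1(a) then gives
$$\pi\le\frac{\mathbb E(\chi_k^2-k-y+6)_+^3}{216}\le\frac{96}{216}\,g_k(y-5).$$
As $y\to\infty$ and $(k-1)\log y\to0$, the right side is equivalent to $\frac{2e^3}9\bar F_1(1+y)$. Since $2e^3/9<5$, this case is settled.

*Case $D>q^{13/20}$.* Put $t=-\log\bar F_1(1+y)$, so that $2t=y+O(\log q)$. By (6), both $s\sqrt t$ and $b\log q$ are $o(D)$. We claim that
$$y(b-\sqrt q)\le\big(c/c_*+o(1)\big)D.$$
For $D\le q^{3/4}$, this follows from the second part of Lemma 3. For $D>q^{3/4}$, (13) gives $y\Lambda_q(D)=O(D)$, and the claim follows from the first part of Lemma 3 and (14).

Thus $2s\sqrt t+2bt\le y\sqrt q+D$ for large $q$. Lemma 1(b) gives $\pi\le\bar F_1(1+y)$.

(ii) Put $c'=(c+d_*)/\lambda_*$. Then $c'<c$, because $c>c_*$. Lemma 4 with $d=d_*q^{3/4}$ and $x=c'q^{1/4}$ gives $p_q(q+y\sqrt q)\ge\bar F_1(c'q^{1/4}+3)$. Any $\eta<(c-c')/2$ is suitable. □

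**Proof of Theorem 3.** Let $\Psi^0(x)=\max_{0\le D\le q}(\kappa xD^{2/3}-D)$. It equals $16x^3/729$ if $x\le\frac3{2\kappa}q^{1/3}$, and $\kappa q^{2/3}x-q$ otherwise. By (13),
$$\max\big(\sqrt q\,x,\Psi^0(x)\big)\le\Psi_q(x)\le\sqrt q\,x+\Psi^0(x).$$
Together with (14), this gives the three regimes for $\Psi_q$.

Since $\Psi^0(2x)\le8\Psi^0(x)$, we also get $\Psi_q(2x)\le10\Psi_q(x)$. The function $\Psi_q$ is convex and increasing, so
$$\Psi_q(x)\le\Psi_q((1+\eta)x)\le(1+9\eta)\Psi_q(x)\qquad\text{for }0\le\eta\le1.\tag{15}$$

*Upper bound.* Put $t=x/2\to\infty$ and $\eta=q^{-1/16}$. By (6),
$$2s\sqrt t\le2\sqrt{qt}+\eta D+t\sqrt D/\eta.$$
Lemma 3 and (13) then give, uniformly in the sample,
$$2s\sqrt t+2bt-D\le(1+o(1))\,x\Lambda_q(D)-(1-\eta)D\le\Psi_q\big((1+o(1))x\big).$$
We conclude by (4), Lemma 1(b) and (15).

*Lower bound.* Define $x'$ by $\bar F_1(x'+4)=\alpha$, so that $x'\sim x$. Let $\lambda=1-2q^{-1/3}$. For any $D\in[0,q]$, Lemma 4 applies with $d=\lambda D$, because $\xi_q(d)\le q^{2/3}$. Replacing $u$ by $u/\lambda^2$ in the definition shows that $\Lambda_q(\lambda D)\ge\lambda^2\Lambda_q(D)$. Hence
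$$z_q(\alpha)\ge q-D+\lambda^2x'\Lambda_q(D).$$
Maximizing over $D$ gives $z_q(\alpha)-q\ge\Psi_q(\lambda^2x')$, and (15) completes the proof. □

### 4.7. Proof of Theorem 4

**Proof of (i).** By scale invariance, assume $\mathbb E\|Z\|_2^2=q$. Then $\hat\sigma_n^2$ has mean 1 and variance at most $\gamma_n/\sqrt q$, so it tends to 1 in probability. Let
$$\mathcal E=\{D\le q^{3/5},\ v\le q^{-1/4}\}.$$
By (7), $W\le(1+o(1))q$ on $\mathcal E$. We first show that
$$b\,\mathbf 1_{\mathcal E}=o_P(\sqrt q).\tag{16}$$

Put $\eta=\sqrt{\gamma_n}$ and truncate the observations as $Y_i=Z_i\mathbf 1\{\|Z_i\|_2^2\le\eta n\sqrt q\}$. Let $\Gamma=\mathbb EY_1Y_1'$ and $\tau=\operatorname{Tr}\Gamma^2$. We have
$$0\le q-\operatorname{Tr}\Gamma\le\frac{\mathbb E\|Z\|_2^4}{\eta n\sqrt q}=\eta q,$$
so $\tau\ge(1-\eta)^2q$. The truncation gives
$$m_1:=\frac{\mathbb E(Y_1'\Gamma Y_1)^2}n\le\eta\sqrt q\,\tau^{3/2},\qquad m_2:=\frac{\mathbb E(Y_1'Y_2)^4}{n^2}\le\eta^2q\tau .$$
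Both are $o(\tau^2)$.

Let $H$ be the matrix with zero diagonal and $H_{ij}=Y_i'Y_j/n$ for $i\ne j$. Sorting terms by their coinciding indices yields
$$\mathbb E\|H\|_F^2=\Big(1-\frac1n\Big)\tau,\qquad \operatorname{Var}\|H\|_F^2\le4m_1+2m_2,\qquad \mathbb E\operatorname{Tr}H^4\le\operatorname{Tr}\Gamma^4+2m_1+m_2 .$$
In particular, $\|H\|_F^2/\tau\to1$ in probability. Write $K^\circ=H/\hat\sigma_n^2+R$. The two terms have disjoint supports, so
$$W=\|H\|_F^2/\hat\sigma_n^4+\|R\|_F^2.\tag{17}$$

Passing to a subsequence, we may assume that $\tau/q\to\ell\in[1,\infty]$. If $\ell>1$, then (17) shows that $\mathbb P(\mathcal E)\to0$, and (16) holds.

If $\ell=1$, then $\|\Gamma-I_q\|_F^2=\tau-2\operatorname{Tr}\Gamma+q=o(q)$. Thus $\|\Gamma\|=o(\sqrt q)$, $\operatorname{Tr}\Gamma^4=o(q^2)$ and $\|H\|=o_P(\sqrt q)$. By (17), $\|R\|_F\mathbf 1_{\mathcal E}=o_P(\sqrt q)$. On $\mathcal E$, (7) gives $b\le\max(1,2\|K^\circ\|)$, so (16) holds again.

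When $v>q^{-1/4}$, we have $b\le q^{1/4}$. So on the whole event $\{D\le q^{3/5}\}$, we have $b=o_P(\sqrt q)$ and, by (5), $s^2\le(1+o(1))q$.

We now use the central limit theorem of de Jong (1987) [4]; see also [13, Lemma 3.2]. It states that, for symmetric matrices $A$ with zero diagonal and $\|A\|/\|A\|_F\to0$, the variable $\varepsilon'A\varepsilon/(\sqrt2\|A\|_F)$ is asymptotically standard normal. Consequently, if $\|A\|=o(\sqrt q)$ and $\|A\|_F^2\le(1+o(1))q$, then
$$\limsup\mathbb P\big(\varepsilon'A\varepsilon>z\sqrt{2q}\big)\le1-\Phi(z).$$
Here subsequences along which $\|A\|_F^2/q\to0$ are handled by Chebyshev's inequality.

We apply this conditionally in (4) on $\{D\le q^{3/5}\}$. On $\{D>q^{3/5}\}$, the conditional probability of exceeding $q$ is at most $2s^2/D^2=O(q^{-1/5})$. This proves (2).

Now let $q=n$ and let $Z$ be uniform on $\{-1,1\}^q$. Then $\hat\sigma_n^2=1$, $K_{ii}=1$ and $V=W$. The products $Z_i'Z_j$, $i<j$, are pairwise independent, which gives $\mathbb EW=q-1$ and $\operatorname{Var}W\le4$. By (3), $v=O_P(1/q)$.

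The standard norm bound for random sign matrices gives $\|K\|=O_P(1)$. So $\|B-K\|=O_P(1/q)$ and
$$\hat T_n^2=n\|\bar Z_n\|_2^2+O_P(1).$$
The main term is a sum of $q$ i.i.d. variables with mean 1, variance $2-2/n$ and bounded moments. Equality in (2) follows from the central limit theorem.

**Proof of (ii) and (iii).** Let $q=n$ be large. Take $m=\sqrt q/\gamma$ for (ii) and $m=q^{1/4}$ for (iii). Put $a=\big((1-q^{-1/8})/q\big)^{1/2}$ and
$$Z=\varepsilon_0\,\zeta\,\big(\sqrt a\,e_q+\sqrt{1-a}\,e_J\big).$$
Here $\varepsilon_0$ is a random sign, $\zeta$ is Bernoulli with mean $m/n$, and $J$ is uniform on $\{1,\dots,q-1\}$, all independent. Then $\gamma_n=\sqrt q/m$.

The number $N$ of nonzero observations satisfies $N/m\to1$ in probability. Let $\mathcal C$ be the event that their indices $J$ are distinct. It is independent of the signs, and its probability tends to $e^{-1/(2\gamma^2)}$ in case (ii) and to 1 in case (iii).

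On $\mathcal C$, the nonzero block of $K$ is $(q/N)\big((1-a)I_N+a\varepsilon\varepsilon'\big)$. Hence
$$W\le q-q^{7/8},\qquad n^{-1}\operatorname{Tr}K^2\le q/N+1=O_P(q^{3/4}).$$
By (3), outside an event of vanishing probability we have $v=0$ on $\mathcal C$, and then
$$\frac{\hat T_n^2-q}{\sqrt q}=a\sqrt q\left(\frac{(\varepsilon_1+\dots+\varepsilon_N)^2}N-1\right).$$
Since $a\sqrt q\to1$, this proves (iii).

In case (ii), the lower limit of the probability in (2) is at least $e^{-1/(2\gamma^2)}\bar F_1(1+\sqrt2z)$. This exceeds $1-\Phi(z)$ for all large $z$. □
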